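\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\sure}{\operatorname{SURE}}
\newcommand{\edf}{\operatorname{edf}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\wtheta}{\widehat{\theta}}
\newcommand{\ropt}{r_\star}
\newcommand{\hop}{h_{\mathrm{op}}}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}

\begin{document}

\title{The worst-case excess degrees of freedom of\\
SURE-tuned linear smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}
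\maketitle

\begin{abstract}
  We bound the excess degrees of freedom of an estimator selected from $M$
  linear smoothers by Stein's unbiased risk estimate (SURE). The bound
  improves a theorem of Cauchois, Ali, and Duchi, and it replaces their
  assumption on operator norms with a lower bound on the real parts of the
  eigenvalues. It is attained up to a factor $1+o(1)$ as $M\to\infty$,
  whatever the oracle risk. We deduce oracle inequalities with optimal
  constants for projection and shrinkage estimators, and oracle inequalities
  for local averaging that hold on every design.
\end{abstract}

\section{Introduction and setting}

Cauchois, Ali, and Duchi~\cite{CauchoisAlDu21}, building on work of
Tibshirani and Rosset~\cite{TibshiraniRo19}, study how far the minimized
value of SURE understates the error of the estimator it selects. The data are
\begin{equation*}
  Y=\theta_0+Z,\qquad Z\sim\mathsf{N}(0,\sigma^2I_n),
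\end{equation*}
with $\theta_0\in\R^n$ unknown and $\sigma^2$ known. The candidates are
linear smoothers $\wtheta_s=H_sY$, where $\{H_s\}_{s\in S}$ is a finite
family of real $n\times n$ matrices. In this note we determine the worst case
of this bias, including its constant, and show that the eigenvalues of the
$H_s$ control it no matter how large their norms are.

Write $\Risk(\wtheta)=\E[\ltwo{\wtheta-\theta_0}^2]$ and
$R(s)=\Risk(\wtheta_s)$, and let $s_0$ minimize $R$. The tuned estimator is
$\wtheta_{\hs}$, where $\hs=\hs(Y)$ is any measurable minimizer of
\begin{equation*}
  \sure(s)=\ltwo{Y-H_sY}^2+2\sigma^2\tr(H_s).
\end{equation*}
Its \emph{excess degrees of freedom}~\cite{TibshiraniRo19} is
\begin{equation*}
  \edf(\wtheta_{\hs})
  =\E\Big[\frac{1}{\sigma^2}Z^TH_{\hs}Y-\tr(H_{\hs})\Big].
\end{equation*}
The \emph{excess optimism} $\Risk(\wtheta_{\hs})+n\sigma^2-\E[\sure(\hs)]$
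equals $2\sigma^2\edf(\wtheta_{\hs})$. Since
$\E[\sure(\hs)]\le\E[\sure(s_0)]=R(s_0)+n\sigma^2$, we have
\begin{equation}
  \label{eqn:risk}
  \Risk(\wtheta_{\hs})\le R(s_0)+2\sigma^2\edf(\wtheta_{\hs}).
\end{equation}

\paragraph{Earlier bounds and the operator norm}
Suppose that $R(s_0)\le\sigma^2\ropt$ and $\opnorm{H_s}\le\hop$ for all $s$,
where $\hop\ge1$. Theorem~1 of~\cite{CauchoisAlDu21} states that
\begin{equation}
  \label{eqn:old}
  \edf(\wtheta_{\hs})\lesssim\sqrt{\ropt\log|S|}
  +\hop\log|S|\cdot\Big(1+\log_+\frac{\hop^2\log|S|}{\ropt}\Big).
\end{equation}
The closest other results compare the loss of $\wtheta_{\hs}$ with $1+\eta$
times the smallest loss in the family, with high probability.
Bellec~\cite[Prop.~3.1]{Bellec18} obtains a remainder of order
$\phi^2\sigma^2\log|S|/\eta$, where
$\phi=\max\{1,\frac12\max_{s,s'}\opnorm{H_s-H_{s'}}\}\le\hop$. For families
of polynomial size that satisfy additional trace conditions, Arlot and
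Bach~\cite[Remark~8]{ArlotBa09} obtain a remainder of order
$(\hop^2+1/\eta)\sigma^2\log n$. Recent work on aggregation by the same
criterion~\cite{Peng26} also assumes bounded operator norms.

For bounded $\hop$, Bellec's inequality already gives an excess risk of order
$\sigma^2(\sqrt{\ropt\log|S|}+\log|S|)$, without the last logarithm
in~\eqref{eqn:old}. We go beyond these results in three ways. We remove the
operator norm from the hypotheses. We find the asymptotically exact worst
case as a function of $\ropt$ and $|S|$. Finally, we find the true dependence
on $\hop$ under the hypotheses of~\eqref{eqn:old}, where a logarithm turns
out to divide the term $\hop\log|S|$ instead of multiplying it.

\paragraph{Notation}
The relation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$, and
$f\asymp g$ means $f\lesssim g\lesssim f$. Logarithms are natural, and
$\log_+$ is the positive part of $\log$. Eigenvalues are taken over
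$\mathbb{C}$. With $\pi_s=\P(\hs=s)$, the entropy of the selection is
$\Ent(\hs)=-\sum_s\pi_s\log\pi_s\le\log|S|$.

\section{A sharp bound on the excess degrees of freedom}

We describe a family of smoothers by a number $a\in(-\infty,1]$ such that
\begin{equation}
  \label{eqn:spectrum}
  \re\mu\ge a\quad\text{for every nonzero eigenvalue $\mu$ of every $H_s$.}
\end{equation}
Every finite family has such an $a$. The hypotheses of~\eqref{eqn:old} allow
$a=-\hop$, and a much larger value is often available. For $r\ge0$ and $d>0$,
define
\begin{equation*}
  F_{a,r}(d)=\frac{d^2}{2}\int_0^1\frac{1-u}{r+(2-au)d}\,du.
\end{equation*}
The ratio $F_{a,r}(d)/d$ is positive, continuous, and nondecreasing, so
$F_{a,r}$ increases strictly from $0$ to $\infty$. For $\ell>0$, let
$\Delta_a(r,\ell)$ be the solution $d$ of $F_{a,r}(d)=\ell$, and set
$\Delta_a(r,0)=0$. Jensen's inequality for the density $2(1-u)$, which has
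mean $1/3$, and the bound $2-au\ge1$ give
\begin{equation*}
  \frac{d^2}{4(r+(2-a/3)d)}\le F_{a,r}(d)\le\frac{d^2}{4(r+d)}.
\end{equation*}
Consequently
\begin{equation}
  \label{eqn:sandwich}
  \max\{2\sqrt{r\ell},\,4\ell\}\le\Delta_a(r,\ell)
  \le2\sqrt{r\ell}+\Big(8-\frac{4a}{3}\Big)\ell.
\end{equation}

\begin{theorem}
  \label{thm:upper}
  Suppose that condition~\eqref{eqn:spectrum} holds and that
  $R(s_0)\le\sigma^2\ropt$. Then
  \begin{equation*}
    \edf(\wtheta_{\hs})\le\Delta_a(\ropt,\log|S|)
    \le2\sqrt{\ropt\log|S|}+\Big(8-\frac{4a}{3}\Big)\log|S|.
  \end{equation*}
  Both inequalities remain true with $\Ent(\hs)$ in place of $\log|S|$.
\end{theorem}

The function $\Delta_a$ is asymptotically the best possible.

\begin{theorem}
  \label{thm:lower}
  Let $M\to\infty$, and let $r=r_M\ge0$ and $a=a_M\le1$ be any sequences with
  $\log(e+|a|)=o(\log M)$. For all large $M$ there are a dimension $n$, a
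  mean $\theta_0$, and $M$ diagonal matrices satisfying~\eqref{eqn:spectrum},
  with $\opnorm{H_s}\le\max\{1,|a|\}$ and $R(s_0)=\sigma^2r$, such that
  \begin{equation*}
    \edf(\wtheta_{\hs})=(1+o(1))\,\Delta_a(r,\log M).
  \end{equation*}
  When $a=1$, the matrices are orthogonal projections. If the sequence $a_M$
  is bounded, then also
  $\Risk(\wtheta_{\hs})-R(s_0)=(2+o(1))\,\sigma^2\Delta_a(r,\log M)$.
\end{theorem}

The proofs are in Sections~\ref{sec:proof-upper} and~\ref{sec:proof-lower}.
Before giving them, we work out what the theorems say for projections, for
other common smoothers, and under the hypotheses of~\eqref{eqn:old}.

\subsection{Projections and subset regression}

If $H_s^2=H_s$, then the only possible nonzero eigenvalue is $1$, and we may
take $a=1$. This covers least squares on subsets of the columns of any
design. It also covers weighted least squares, whose oblique projections can
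have arbitrarily large norms. Theorem~\ref{thm:upper} and~\eqref{eqn:risk}
give
\begin{equation*}
  \Risk(\wtheta_{\hs})\le R(s_0)+4\sigma\sqrt{R(s_0)\log|S|}
  +\frac{40}{3}\sigma^2\log|S|.
\end{equation*}
By Theorem~\ref{thm:lower} and~\eqref{eqn:sandwich}, with $r/\log M\to\infty$,
the constant $4$ cannot be reduced, even for an orthonormal design. At the
other extreme, when the oracle risk is zero, the worst-case excess degrees of
freedom is asymptotic to
\begin{equation*}
  \Delta_1(0,\log|S|)=\frac{2}{1-\log2}\log|S|\approx6.52\log|S|.
\end{equation*}

\subsection{Shrinkage and local averaging smoothers}

Kernel ridge regression and smoothing splines have nonnegative eigenvalues,
so $a=0$ applies, including when the kernel varies with $s$. Here the bound
has the closed form
\begin{equation*}
  \edf(\wtheta_{\hs})\le\Delta_0(\ropt,\log|S|)
  =4\log|S|+2\sqrt{\ropt\log|S|+4\log^2|S|}.
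\end{equation*}
Theorem~\ref{thm:lower} shows that it is asymptotically attained within the
class of symmetric matrices with spectrum in $[0,1]$.

Next consider local averaging, where each $H_s$ has nonnegative entries and
rows that sum to one. Examples are $k$-nearest-neighbor regression and the
Nadaraya--Watson estimator with a nonnegative kernel. All eigenvalues lie in
the unit disc, so $a=-1$ applies and
\begin{equation}
  \label{eqn:averaging}
  \edf(\wtheta_{\hs})\le2\sqrt{\ropt\log|S|}+\frac{28}{3}\log|S|.
\end{equation}
This holds for every design in every metric space. In particular,
$\Risk(\wtheta_{\hs})\le(1+o(1))R(s_0)$ whenever
$\sigma^2\log|S|=o(R(s_0))$.

The nearest-neighbor oracle inequality in~\cite[Sec.~2.2]{CauchoisAlDu21}
requires each point to be a neighbor of $O(k)$ others, and this can fail
badly. If the design consists of the origin and $n-1$ orthonormal vectors,
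then the origin is among the two nearest neighbors of every point (counting
the point itself), so $\opnorm{H_2}\ge\sqrt n/2$. For $S=\{1,\dots,n\}$, the
second term in~\eqref{eqn:old} is then at least $\frac12\sqrt n\log n$, while
that in~\eqref{eqn:averaging} is $\frac{28}{3}\log n$.

\subsection{Smoothers with large eigenvalues}

Take $a=-\hop$ in the two theorems. They show that the supremum of
$\edf(\wtheta_{\hs})$ under the hypotheses of~\eqref{eqn:old} is
$(1+o(1))\Delta_{-\hop}(\ropt,\log|S|)$, provided that $|S|\to\infty$ and
$\hop=|S|^{o(1)}$. The next result gives the order of this quantity.

\begin{proposition}
  \label{prop:order}
  Let $h\ge1$, $r\ge0$, and $\ell>0$, and put $q=\min\{h,h^2\ell/r\}$, with
  $q=h$ if $r=0$. Then
  \begin{equation*}
    \Delta_{-h}(r,\ell)\asymp\sqrt{r\ell}+\frac{h\ell}{\log(e+q)}.
  \end{equation*}
\end{proposition}

Thus, for all values of the parameters, we may replace~\eqref{eqn:old} by
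\begin{equation*}
  \edf(\wtheta_{\hs})\lesssim\sqrt{\ropt\log|S|}
  +\frac{\hop\log|S|}
        {\log\big(e+\min\{\hop,\ \hop^2\log|S|/\ropt\}\big)}.
\end{equation*}
When $\ropt\asymp\log|S|$ and $\hop$ is large, this gains a factor of order
$\log^2\hop$. We make no claim of sharpness when $\hop$ grows like a power of
$|S|$ or faster.

The argument behind Theorem~\ref{thm:upper} also gives an inequality of the
type proved in~\cite{ArlotBa09,Bellec18}. Their remainders are quadratic in
an operator norm, whereas this one is linear in a bound on the eigenvalues.

\begin{proposition}
  \label{prop:deviation}
  Suppose that $|\re\mu|\le h$ for every eigenvalue $\mu$ of every $H_s$,
  where $h>0$. For $\eta\in(0,1]$ and $t>0$, with probability at least
  $1-2e^{-t}$,
  \begin{equation*}
    \ltwo{\wtheta_{\hs}-\theta_0}^2
    \le(1+\eta)\min_{s\in S}\ltwo{\wtheta_s-\theta_0}^2
    +\sigma^2\max\Big\{\frac{54}{\eta},\,12h\Big\}(\log|S|+t).
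  \end{equation*}
\end{proposition}

We prove the propositions in Sections~\ref{sec:proof-order}
and~\ref{sec:proof-deviation}.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof-upper}

By rescaling, we take $\sigma=1$ in all the proofs. The plan is to control
the error of SURE by the realized loss, through an exponential moment
inequality. Inequalities of this form are the basis of the theory of
self-normalized processes~\cite{delaPenaKlLa04}, and
Bellec~\cite[Sec.~3]{Bellec18} uses one for differences of affine estimators,
with a constant that depends on operator norms. The new ingredient here is
Lemma~\ref{lem:mgf}, which depends only on the spectrum. Bounding a selection
bias by the entropy of the selection is an idea we take from Russo and
Zou~\cite{RussoZo16}.

For $a\in\R$ and $\lambda\ge0$, define
\begin{equation}
  \label{eqn:psi}
  \psi_a(\lambda)=2\lambda^2\int_0^1(1-u)e^{-2a\lambda u}\,du,
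  \quad\text{so that}\quad
  e^{-2a\lambda}=1-2a\lambda+2a^2\psi_a(\lambda)
\end{equation}
by Taylor's formula. Note that $\psi_a(\lambda)$ is nonincreasing in $a$.

\begin{lemma}
  \label{lem:mgf}
  Let $a\le1$, and let $H\in\R^{n\times n}$ be a matrix whose nonzero
  eigenvalues all have real part at least $a$. Let $b\in\R^n$ and
  $Z\sim\mathsf{N}(0,I_n)$. Then for $0<\lambda\le\frac12$,
  \begin{equation*}
    \E\Big[\exp\Big(\lambda\big(Z^T(HZ+b)-\tr(H)\big)
    -\psi_a(\lambda)\ltwo{HZ+b}^2\Big)\Big]\le1.
  \end{equation*}
\end{lemma}

\begin{lemma}
  \label{lem:dual}
  For $a\le1$, $r\ge0$, and $d>0$,
  \begin{equation*}
    F_{a,r}(d)=\max_{\lambda\ge0}\big\{\lambda d-\psi_a(\lambda)(r+2d)\big\},
  \end{equation*}
  and the maximum is attained at some $\lambda\in(0,\frac12]$.
\end{lemma}

\noindent
Sections~\ref{sec:proof-mgf} and~\ref{sec:proof-dual} contain the proofs of
the two lemmas.

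For $s\in S$, put
\begin{equation*}
  L_s=\ltwo{H_sY-\theta_0}^2,\qquad D_s=Z^T(H_sY-\theta_0)-\tr(H_s).
\end{equation*}
Then $\E[D_s]=0$ for each fixed $s$, while
$d:=\edf(\wtheta_{\hs})=\E[D_{\hs}]$. We may assume that $d>0$. Expanding the
square in SURE gives
\begin{equation}
  \label{eqn:sure}
  \sure(s)=\ltwo{Z}^2+L_s-2D_s.
\end{equation}
Taking expectations in $\sure(\hs)\le\sure(s_0)$ therefore yields
$\E[L_{\hs}]\le\ropt+2d$.

Fix $\lambda\in(0,\frac12]$. Lemma~\ref{lem:mgf}, applied with $H=H_s$ and
$b=(H_s-I)\theta_0$, gives
\begin{equation*}
  \E\big[\pi_{\hs}\exp(\lambda D_{\hs}-\psi_a(\lambda)L_{\hs})\big]
  \le\sum_{s\in S}\pi_s\,\E\big[\exp(\lambda D_s-\psi_a(\lambda)L_s)\big]
  \le1.
\end{equation*}
Since $\E[\log\pi_{\hs}]=-\Ent(\hs)$, Jensen's inequality shows that
\begin{equation*}
  \Ent(\hs)\ge\lambda d-\psi_a(\lambda)\E[L_{\hs}]
  \ge\lambda d-\psi_a(\lambda)(\ropt+2d).
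\end{equation*}
Maximizing over $\lambda$ and using Lemma~\ref{lem:dual}, we obtain
$F_{a,\ropt}(d)\le\Ent(\hs)\le\log|S|$. The theorem follows from the
monotonicity of $F_{a,\ropt}$ and from~\eqref{eqn:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{sec:proof-lower}

We let the zero estimator compete with $M-1$ smoothers that fit the signal
and a block of pure noise each. The block size is chosen so that SURE
narrowly prefers the best-looking of these to zero.

Write $\ell=\log M$. We first reduce to $a\ne0$. For $0<a\le1$ we have
$F_{0,r}\le F_{a,r}\le F_{0,r}/(1-a/2)$. As $F_{0,r}(d)/d$ is nondecreasing,
this implies
$(1-a/2)\Delta_0(r,\ell)\le\Delta_a(r,\ell)\le\Delta_0(r,\ell)$. Hence we may
replace any term $a_M=0$ by $1/M$.

Put $\Delta=\Delta_a(r,\ell)$. By~\eqref{eqn:sandwich}, together with
Proposition~\ref{prop:order} when $a<-1$,
\begin{equation}
  \label{eqn:negligible}
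  \sqrt r=o(\Delta)\qquad\text{and}\qquad 1\le2-a=o(\Delta).
\end{equation}
Fix $\epsilon\in(0,\frac14)$. It suffices to prove the claims with relative
error $O(\epsilon)+o(1)$, since we can then let $\epsilon$ tend to zero
slowly with $M$.

\paragraph{The construction}
Choose $d\in[(1-3\epsilon)\Delta,(1-2\epsilon)\Delta]$ so that
\begin{equation*}
  k=\frac{v}{a^2},\qquad\text{where }v=r+(2-a-\epsilon)d,
\end{equation*}
is an integer. Because $|a|\le2-a$, we have
$(2-a-\epsilon)/a^2\ge1/(2(2-a))$. So~\eqref{eqn:negligible} shows that such
a $d$ exists for large $M$, that $k\to\infty$, and that $v=o(\Delta^2)$.

Let $n=1+(M-1)k$. Split the coordinates $2,\dots,n$ into $M-1$ blocks of size
$k$, and let $P_s$ be the projection onto block $s$. With $e_1$ the first
basis vector, set
\begin{equation*}
  \theta_0=\sqrt r\,e_1,\qquad H_0=0,\qquad
  H_s=e_1e_1^T+aP_s\quad(1\le s\le M-1).
\end{equation*}
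These matrices have the properties in the statement, and the oracle risk is
$R(0)=r$ because $R(s)=1+v>r$ for $s\ge1$. The variables
$W_s=a(\ltwo{P_sZ}^2-k)$ are i.i.d.\ with mean zero and variance $2v$. We
have $L_0=r$ and $D_0=-\sqrt r\,Z_1$, while for $s\ge1$,
\begin{equation*}
  L_s=Z_1^2+v+aW_s,\qquad D_s=Z_1^2-1+W_s.
\end{equation*}
By~\eqref{eqn:sure}, for $s\ge1$,
\begin{equation}
  \label{eqn:gap}
  \sure(s)-\sure(0)=(2-a)(d-W_s)-\epsilon d+2-Z_1^2-2\sqrt r\,Z_1.
\end{equation}

\paragraph{The largest block}
Let $W=\max_{s\ge1}W_s$. We show that $\P(W\ge d)\to1$ by the classical
change of measure for large deviations. Put $x=ad/v$. Then $x>-1$, because
$v+ad=r+(2-\epsilon)d>0$, and $x\le1/(1-\epsilon)\le2$. Let $\Q$ be the law
under which the coordinates of $Z$ in block $1$ are independent
$\mathsf{N}(0,1+x)$. Under $\Q$, the variable $V=\ltwo{P_1Z}^2/(1+x)$ is
$\chi^2_k$, and
\begin{equation*}
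  W_1-d=a(1+x)(V-k),\qquad \log\frac{d\Q}{d\P}=J+\frac x2(V-k),
\end{equation*}
where, using $kx^2=d^2/v$,
\begin{equation*}
  J=\frac k2\big(x-\log(1+x)\big)
  =\frac{kx^2}{2}\int_0^1\frac{t\,dt}{1+tx}
  =\frac{d^2}{2}\int_0^1\frac{1-u}{r+(2-\epsilon-au)d}\,du.
\end{equation*}
Since $2-au\ge1$ and $F_{a,r}(d)/d$ is nondecreasing, the last expression
gives
\begin{equation*}
  J\le\frac{F_{a,r}(d)}{1-\epsilon}
  \le\frac{1-2\epsilon}{1-\epsilon}\,\ell\le(1-\epsilon)\ell.
\end{equation*}
The middle expression and $x\le2$ give $kx^2/2\le6J\le6\ell$. Now $kx^2/2$ is
the variance of $\frac x2(V-k)$ under $\Q$, so Chebyshev's inequality yields
$\Q(\frac x2(V-k)>7\sqrt\ell)\le6/49$. Also $\Q(W_1\ge d)\to\frac12$ by the
central limit theorem. For large $M$, therefore,
\begin{equation*}
  \P(W_1\ge d)\ge\tfrac14\exp\big(-(1-\epsilon)\ell-7\sqrt\ell\big).
\end{equation*}
Thus $(M-1)\P(W_1\ge d)\to\infty$, and independence gives $\P(W\ge d)\to1$.

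\paragraph{The excess degrees of freedom and the risk}
Define the events
\begin{equation*}
  B=\{\hs\ne0\},\qquad G=\{W\ge d,\ 2-2\sqrt r\,Z_1<\epsilon d\}.
\end{equation*}
By~\eqref{eqn:gap}, we have $G\subset B$, and $W_{\hs}=W$ on $B$. By the
previous step and~\eqref{eqn:negligible}, $\P(G)\to1$. Since $W\ge-|W_1|$,
\begin{equation*}
  \E[W\mathbf{1}_B]\ge d\,\P(G)-\sqrt{2v}\ge(1-3\epsilon-o(1))\Delta.
\end{equation*}
The formulas for $D_s$ give
$\edf(\wtheta_{\hs})=\E[W\mathbf{1}_B]+O(1+\sqrt r)$, and
Theorem~\ref{thm:upper} gives $\edf(\wtheta_{\hs})\le\Delta$. Hence both
$\edf(\wtheta_{\hs})$ and $\E[W\mathbf{1}_B]$ equal
$(1+O(\epsilon)+o(1))\Delta$. Finally, if $a$ stays bounded, the formulas for
$L_s$ give
\begin{equation*}
  \Risk(\wtheta_{\hs})-r
  =\E[Z_1^2\mathbf{1}_B]+(2-a-\epsilon)d\,\P(B)+a\,\E[W\mathbf{1}_B]
  =(2+O(\epsilon)+o(1))\Delta.
\end{equation*}
This completes the proof. \qed

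\subsection{Proof of Proposition~\ref{prop:order}}
\label{sec:proof-order}

Write $\Delta=\Delta_{-h}(r,\ell)$ and
$\psi(\lambda)=\psi_{-h}(\lambda)=(e^{2h\lambda}-1-2h\lambda)/(2h^2)$. By
Lemma~\ref{lem:dual},
\begin{equation}
  \label{eqn:variational}
  (\lambda-2\psi(\lambda))\Delta\le\ell+r\psi(\lambda)
  \quad\text{for all }\lambda>0,
\end{equation}
with equality for some $\lambda>0$.

If $q\le e^4$, the upper bound follows from~\eqref{eqn:sandwich}. Otherwise
take $\lambda=(\log q)/(2h)$, for which $\psi(\lambda)\le q/(2h^2)$. The
definition of $q$ gives $r\psi(\lambda)\le\ell/2$ and
$2\psi(\lambda)\le1/h\le\lambda/2$. So~\eqref{eqn:variational} yields
$\Delta\le3\ell/\lambda=6h\ell/\log q$.

For the lower bound, we already know that $\Delta\ge2\sqrt{r\ell}$. Let
$\lambda$ attain equality in~\eqref{eqn:variational}. Then
$\psi(\lambda)/\lambda<\frac12$ and
$\Delta\ge\ell/\lambda+r\psi(\lambda)/\lambda$. Put $x=2h\lambda$. If
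$x\le4\log(e+q)$, then $\Delta\ge\ell/\lambda\ge h\ell/(2\log(e+q))$.
Otherwise $x>4$, so $e^{x/2}\ge x+2$ and hence $e^x-1-x\ge xe^{x/2}$. It
follows that
\begin{equation*}
  \frac12>\frac{\psi(\lambda)}{\lambda}=\frac{e^x-1-x}{hx}
  \ge\frac{e^{x/2}}{h}\ge\frac qh.
\end{equation*}
Thus $q<h$, which forces $q=h^2\ell/r$, and $\Delta\ge rq/h=h\ell$. \qed

\subsection{Proof of Proposition~\ref{prop:deviation}}
\label{sec:proof-deviation}

Let $\lambda=\min\{\eta/9,1/(2h)\}$. By~\eqref{eqn:psi},
$\psi_{-h}(\lambda)\le2(e-2)\lambda^2\le\frac32\lambda^2\le\eta\lambda/6$.
With $b_s=(H_s-I)\theta_0$, Lemma~\ref{lem:mgf} applies with $a=-h$ to both
$(H_s,b_s)$ and $(-H_s,-b_s)$. By Markov's inequality and a union bound, with
probability at least $1-2e^{-t}$,
\begin{equation*}
  |D_s|\le\frac\eta6L_s+\frac{\log|S|+t}{\lambda}\quad\text{for all }s\in S.
\end{equation*}
On this event, \eqref{eqn:sure} and the definition of $\hs$ give, for every
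$s$,
\begin{equation*}
  \Big(1-\frac\eta3\Big)L_{\hs}
  \le\Big(1+\frac\eta3\Big)L_s+\frac{4(\log|S|+t)}{\lambda}.
\end{equation*}
Divide by $1-\eta/3\ge2/3$ and use $(1+\eta/3)/(1-\eta/3)\le1+\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}
\label{sec:proof-mgf}

Write $\psi=\psi_a(\lambda)$. Jensen's inequality in~\eqref{eqn:psi} gives
$\psi\ge\lambda^2e^{-2a\lambda/3}\ge\lambda^2e^{-1/3}>\lambda^2/2$, so we may
define $\tau=\sqrt{2\psi-\lambda^2}>0$. For $z\in\R^n$ and $f=Hz+b$,
\begin{equation*}
  \ltwo{z}^2-2\lambda z^Tf+2\psi\ltwo{f}^2
  =\ltwo{z-\lambda f}^2+\tau^2\ltwo{f}^2=\ltwo{Az+c}^2,
\end{equation*}
where
\begin{equation*}
  A=\begin{bmatrix}I-\lambda H\\ \tau H\end{bmatrix}\in\R^{2n\times n},
  \qquad c=\begin{bmatrix}-\lambda b\\ \tau b\end{bmatrix}.
\end{equation*}
The matrix $A$ has full column rank, since $Az=0$ forces $Hz=0$ and then
$z=0$. If $z_\star$ minimizes $\ltwo{Az+c}$, then
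$\ltwo{Az+c}^2\ge\ltwo{A(z-z_\star)}^2$. The expectation in the lemma is
therefore
\begin{equation*}
  \frac{e^{-\lambda\tr(H)}}{(2\pi)^{n/2}}
  \int_{\R^n}e^{-\ltwo{Az+c}^2/2}\,dz
  \le e^{-\lambda\tr(H)}\det(A^TA)^{-1/2},
\end{equation*}
and it remains to show that $\det(A^TA)\ge e^{-2\lambda\tr(H)}$.

Take a Schur decomposition $H=UTU^*$, where $U$ is unitary and $T$ is upper
triangular, with the eigenvalues $\mu_1,\dots,\mu_n$ of $H$ on its diagonal.
Then
\begin{equation*}
  \det(A^TA)=\det(K^*K),\qquad
  K=\begin{bmatrix}I-\lambda T\\ \tau T\end{bmatrix}.
\end{equation*}
By Gram--Schmidt, $\det(K^*K)$ is the product over $j$ of the squared
distance from column $j$ of $K$ to the span of the preceding columns. Those
columns vanish in rows $j$ and $n+j$, where column $j$ has the entries
$1-\lambda\mu_j$ and $\tau\mu_j$. Hence
\begin{equation*}
  \det(A^TA)\ge\prod_{j=1}^n\big(|1-\lambda\mu_j|^2+\tau^2|\mu_j|^2\big)
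  =\prod_{j=1}^n\big(1-2\lambda x_j+2\psi|\mu_j|^2\big),
\end{equation*}
where $x_j=\re\mu_j$. If $\mu_j=0$, the $j$th factor is
$1=e^{-2\lambda x_j}$. Otherwise $x_j\ge a$, so
$\psi\ge\psi_{x_j}(\lambda)$, and by~\eqref{eqn:psi} the factor is at least
\begin{equation*}
  1-2\lambda x_j+2x_j^2\psi_{x_j}(\lambda)=e^{-2\lambda x_j}.
\end{equation*}
As $\sum_jx_j=\tr(H)$, the product is at least $e^{-2\lambda\tr(H)}$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}
\label{sec:proof-dual}

Put $m=r+2d$. We have $\psi_a'(\lambda)=(1-e^{-2a\lambda})/a$, read as
$2\lambda$ when $a=0$, so $\psi_a$ is convex. For $0\le t\le d$, the equation
$m\psi_a'(\lambda)=t$ has the solution
\begin{equation*}
  \lambda(t)=\int_0^t\frac{dw}{2(m-aw)}.
\end{equation*}
The maximizer in the lemma is thus $\lambda(d)$, which lies in $(0,\frac12]$
because $m-aw\ge d$ for $0\le w\le d$. The function
$t\mapsto t\lambda(t)-m\psi_a(\lambda(t))$ vanishes at $0$ and has derivative
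$\lambda(t)$. The maximum therefore equals
\begin{equation*}
  \int_0^d\lambda(t)\,dt=\int_0^d\frac{d-w}{2(m-aw)}\,dw=F_{a,r}(d),
\end{equation*}
where the last step substitutes $u=w/d$. \qed

\end{document}
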